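# Identifiability of Canonical Dynamic Causal Models Is Undecidable Without the Real-Eigenvalue Assumption

Claude

*Autonomous unpublished manuscript*

**Shortened Title:** Undecidability of Identifiability in Dynamic Causal Modeling

**Abstract:** Canonical dynamic causal modeling (CDCM) represents task fMRI by a bilinear differential equation that is sampled at the repetition time and convolved with a fixed hemodynamic response. Fales, Song and Lazar prove identifiability under four assumptions, one of which requires distinct real eigenvalues, and ask how far these can be relaxed. We show that if the word "real" is deleted and everything else is kept, no algorithm decides whether a model with rational parameters is identifiable. Here competing models have negative baseline self-connections, as in CDCM, and are otherwise unrestricted. The result holds for two regions under one fixed design with many stimuli, and for the $2\times2$ factorial design with arbitrarily many regions. With one region or one stimulus the question is decidable. Without the sign constraint, the question for designs that fully excite every condition is equivalent to Hilbert's tenth problem over the rationals. We also determine, for two or more regions, which designs that include rest and meet the original design assumptions identify almost every parameter value.

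## 1 Introduction

Before a differential equation model is fitted, one would like to know whether error-free data would determine its parameters [1]. For rational models observed in continuous time, differential algebra answers the generic form of this question algorithmically [2,3]. Equally spaced observations add a difficulty called aliasing: they reveal only a matrix exponential, which may have many real logarithms.

For a single linear or affine system, aliasing is well understood. Culver [4] characterizes the matrices with a unique real logarithm, and Duan et al [5] treat identification from one affine trajectory. When the exponential has distinct eigenvalues, its real logarithms form a lattice. Phillips [6] and Blevins [7] show how linear restrictions can select one lattice point; see also [8,9]. Sontag et al [10] identify generic bilinear systems from continuously observed pulse responses.

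Dynamic causal modeling [11] uses a bilinear system to describe directed interactions among brain regions. Its identifiability has mostly been examined numerically [12]. Fales et al [13] obtain a theorem for their simplified model, CDCM, under four sufficient conditions, and propose relaxing them as future work. The ideal outcome would be a necessary and sufficient condition that can be checked for a given model and design.

We show that no such condition exists, and we locate where it becomes impossible. First, we characterize the block designs with rest under which the real-eigenvalue assumption can be dropped for almost every parameter value. We also give a decision procedure when every experimental condition has a block of full rank. Second, we prove that identifiability in the CDCM parameter space is undecidable once real eigenvalues are no longer required, already with two regions or with two stimuli. Finally, we show that without CDCM's sign constraint, the problem for fully exciting designs is equivalent to deciding whether a polynomial has a rational zero.

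To our knowledge, undecidability of identifiability was not known for sampled bilinear systems. Zubia and Jansen [14] prove that identifiability of hidden Markov models is hard for the universal theory of the reals, which is decidable. The idea of using periodicity to force real unknowns to be integers goes back to Richardson [15]. The closest result we know is that of Ouaknine et al [16], who reduce Hilbert's tenth problem to equations $\prod_j e^{t_jX_j}=Y$ with given matrices and unknown times. In our setting the times are fixed, every matrix entry is unknown, and one solution is given. The arithmetic must therefore be carried by the true parameters and the stimulus sequence.

Section 2 illustrates the mechanism. Section 3 specifies the model, Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supplementary Materials.

## 2 Motivating Example

Take two regions, two stimuli, no driving input, repetition time $r$, and a small $\varepsilon>0$. Put

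$$
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad J'=\begin{pmatrix}0&-2\\1/2&0\end{pmatrix},\quad A=-\tfrac12I+\varepsilon(J-J'),\quad B_1=\varepsilon J',\quad B_2=-\varepsilon J .
$$

The connectivity is $-\frac12I+\varepsilon J$ under the first stimulus alone and $-\frac12I-\varepsilon J'$ under the second alone. For integers $k$ and $l$, add $2\pi kJ/r$ to $B_1$ and $2\pi lJ'/r$ to $B_2$. This inserts whole rotations between scans, so nothing observable changes as long as the stimuli are presented separately.

When both are presented, the true connectivity is $-\frac12I$. The transition matrix is then unchanged exactly when $e^{2\pi(kJ+lJ')}=I$. For $(k,l)\ne(0,0)$, this says that

$$
\det(kJ+lJ')=(k+2l)(k+l/2)
$$

is the square of a positive integer. The pair $(13,6)$ passes this test and $(1,1)$ fails it. Thus one extra condition imposes a quadratic Diophantine constraint. Noncommuting matrices of this kind are classical [17]. We show that such constraints can be combined to express any Diophantine equation.

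## 3 Methods

### 3.1 Model Specification

We use the model of [13], with $d$ regions and $m$ stimuli. A *condition* is a vector $u\in\{0,1\}^m$, and $u=0$ is *rest*. For $\theta=(A,B_1,\dots,B_m,C)$, write

$$
A_u=A+\sum_{j=1}^m u_jB_j,\qquad \hat A_u=\hat A_u(\theta)=\begin{pmatrix}A_u&Cu\\0&0\end{pmatrix}.
$$

With $t_j=jr$, the neural state and the mean BOLD signal satisfy

$$
\dot z(t)=A_{u(t)}z(t)+Cu(t),\quad z(0)=s,\qquad \mathbb E\,y(t_j)=\beta+\sum_{l=0}^j h(t_l)z(t_{j-l}),\quad 1\le j\le n,
$$

where $h(t)=e^{-t}\{t^5/5!-t^{15}/(6\cdot15!)\}$.

A *design* assigns a condition to each interval $[t_j,t_{j+1})$, $0\le j<n$. We write $\mathcal U$ for the set of conditions it presents. A *block* is a maximal run of one condition, and its length is its number of intervals. The vectors $\hat z_j=(z(t_j),1)$ satisfy

$$
\hat z_{j+1}=e^{r\hat A_u}\hat z_j \tag{1}
$$

when $u$ is the condition on $[t_j,t_{j+1})$. We call this transition *observed* if $j\ge1$.

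CDCM requires the diagonal of $A$ to be strictly negative. Let $\Theta_-$ be the set of $\theta$ with this property, and let $\Theta_{\rm all}$ be the set of all real $\theta$. As in the identifiability analysis of [13], we impose no structural zeros.

**Definition 1** (following [13]). An *alias* of $(s^*,\theta^*)$ is a different pair $(s',\theta')$ that produces the same $z(t_1),\dots,z(t_n)$. The model is *identifiable in* $\Theta$ if it has no alias with $\theta'\in\Theta$.

### 3.2 Reduction to Transition Matrices

Call the design *exciting* for $(s^*,\theta^*)$ if, for each $u\in\mathcal U$, the vectors $\hat z_j$ that begin observed transitions under $u$ span $\mathbb R^{d+1}$.

**Proposition 2.** *Suppose that the design is exciting for $(s^*,\theta^*)$.*

*(a) A pair $(s',\theta')$ produces the same $z(t_1),\dots,z(t_n)$ if and only if*

$$
s'=s^*\quad\text{and}\quad e^{r\hat A_u(\theta')}=e^{r\hat A_u(\theta^*)}\ \text{ for all }u\in\mathcal U. \tag{2}
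$$

*(b) Suppose also that $r$ is rational, the design begins with rest, and every block has length at least $2d+17$. Then $(s',\theta',\beta')$ and $(s^*,\theta^*,\beta^*)$ produce the same mean BOLD signal if and only if (2) holds and $\beta'=\beta^*$.*

Part (b) applies to all the hard instances below. The undecidability results therefore also hold for the mean BOLD signal with an unknown intercept.

## 4 Identifiability of Model Parameters

Fales et al [13] prove identifiability under the following assumptions, restated in our notation.

- **(A1)** Every block contains at least $d+1$ observed transitions.
- **(A2)** Some set $\mathcal B^*$ of $m+1$ blocks has affinely independent conditions.
- **(A3)** In each block of $\mathcal B^*$, the matrix $A_u$ has $d$ distinct real eigenvalues.
- **(A4)** In each block of $\mathcal B^*$, the first $d+1$ observed vectors $\hat z_j$ are linearly independent.

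We say that a block has *full rank* if it has the property in (A4).

### 4.1 Relaxations That Are Possible

**Theorem 3.** *Let $d\ge2$, and let $\Theta$ be $\Theta_-$ or $\Theta_{\rm all}$. Suppose that the design satisfies (A1) and (A2) and presents rest. Then Lebesgue-almost every $(s^*,\theta^*)\in\mathbb R^d\times\Theta$ is identifiable in $\Theta$ if and only if every $u\in\mathcal U$ lies in the affine hull of $\mathcal U\setminus\{u\}$.*

A full factorial design with $m\ge2$ meets this criterion. A design with exactly $m+1$ conditions does not, and the proof shows that a nonreal eigenvalue under any of its non-rest conditions produces infinitely many aliases.

To discuss individual parameter values, we call a design together with rational $r$, $s^*$ and $\theta^*\in\Theta_-$ an *instance*.

**Proposition 4.** *For instances that satisfy (A1) and (A2) and in which every presented condition has a block of full rank, identifiability is decidable in both $\Theta_-$ and $\Theta_{\rm all}$.*

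Under (A1), (A2) and (A4), this covers every design with $m+1$ conditions, and hence every design with one stimulus. With one region, (A3) is automatic and the theorem of [13] applies.

### 4.2 Undecidability

Fix rational numbers $r>0$ and $0<\eta\le1/10$. Call an instance *regular* if all of the following hold.

- It satisfies (A1), (A2) and (A4), and it satisfies (A3) with the word "real" deleted.
- The design is exciting, begins with rest, and has all blocks of length $2d+17$.
- $C=0$, and $\|A_u+\frac12I\|\le\eta$ in operator norm for all $u$.

The true dynamics of a regular instance are stable and as close as we like to uncoupled decay.

**Theorem 5 (two regions).** *Let $K\subseteq\mathbb N$ be recursively enumerable.*

*(a) There is a computable sequence of regular instances, indexed by $t\in\mathbb N$, with $d=2$ and one common design, such that the $t$th instance is identifiable in $\Theta_-$ if and only if $t\notin K$.*

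*(b) The same holds with $\Theta_{\rm all}$ in place of $\Theta_-$, provided that two entries of the matrices $B_j$ may equal $\pm12\pi/r$ and the bound involving $\eta$ is waived.*

**Theorem 6 (two stimuli).** *From any polynomial $P$ with integer coefficients one can compute a regular instance with $m=2$, whose design runs six times through the four conditions, such that:*

*(a) it is identifiable in $\Theta_-$ if and only if $P$ has no integer zero;*

*(b) it is identifiable in $\Theta_{\rm all}$ if and only if $P$ has no rational zero.*

*Conversely, from any instance with an exciting design one can compute an integer polynomial $P$ for which (b) holds.*

Both proofs have three ingredients. Each complex pair of eigenvalues in a block of $\mathcal B^*$ contributes one unknown integer, the number of extra rotations per scan. The other conditions impose linear and quadratic equations on these integers. Finally, the sign constraint confines one integer to $\{-1,0,1\}$, which fixes the scale of an otherwise homogeneous system.

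Hilbert's tenth problem is undecidable [18], so Theorems 5 and 6(a) give unconditional undecidability. A recent preprint [19] announces undecidability over $\mathbb Q$. Given that result, Theorem 6(b) makes identifiability in $\Theta_{\rm all}$ undecidable for rational instances as well. None of our proofs uses [19].

**Corollary 7.** *Take $K$ nonrecursive in Theorem 5(a). Any algorithm that certifies identifiability in $\Theta_-$ only when it holds fails to certify infinitely many identifiable instances of the sequence. Moreover, there is no computable $f$ such that, for every $t\in K$, the $t$th instance has an alias in $\Theta_-$ whose matrices $A'_u$, $u\in\mathcal U$, have all eigenvalues in the strip $|\operatorname{Im}\lambda|\le f(t)$.*

## 5 Discussion

The identifiability theorem of [13] can be extended beyond real eigenvalues, but it cannot be completed to an effective characterization. The $2\times2$ factorial design shows both facts. It identifies almost every network, yet no algorithm recognizes the rational exceptions in $\Theta_-$. By Proposition 2, presenting the same conditions for longer does not help.

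The results concern exact identifiability over an unbounded parameter space. The hard instances are specially constructed, have repeated eigenvalues outside $\mathcal B^*$, and use many stimuli or many regions. One can avoid them by restricting every candidate $A_u$ to eigenvalues with $|\operatorname{Im}\lambda|<\pi/r$, where the logarithm is unique [20]. That restriction must be placed on the parameter space. It is not enough that the true model satisfy it, since regular instances with small $\eta$ already do.

Two questions remain open. We do not know the least number of stimuli for which Theorem 5 holds. We also do not know whether identifiability in $\Theta_{\rm all}$ is decidable for two-region rational instances with exciting designs.

# Supplementary Materials

## A Preliminary Lemmas

Call a real matrix $\Delta$ *periodic* if $e^{2\pi\Delta}=I$. Equivalently, $\Delta$ is diagonalizable over $\mathbb C$ with eigenvalues in $i\mathbb Z$. Call a matrix *cyclic* if the iterates of some vector span the space. Every matrix that commutes with a cyclic matrix is a polynomial in it.

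For a real matrix $X$ and an eigenvalue $\lambda$ with $\operatorname{Im}\lambda>0$, put $J_\lambda(X)=i(\Pi_\lambda-\Pi_{\bar\lambda})$, where $\Pi_\lambda$ is the spectral projector. This matrix is real, traceless and periodic, and it commutes with $X$. The following description of logarithms is classical [6,20].

**Lemma S1.** *Let $X$ be real, and suppose that $X$ is rational or $e^X$ is cyclic. A real $Y$ satisfies $e^Y=e^X$ if and only if $Y=X+2\pi\Delta$ with $\Delta$ periodic and commuting with $X$. For any cyclic real $X$, the periodic matrices that commute with $X$ are the integer combinations of the $J_\lambda(X)$.*

**Proof.** We first note that $X$ is a polynomial in $e^X$. If $e^X$ is cyclic, this holds because the two commute. If $X$ is rational, its eigenvalues are algebraic, so no two differ by a nonzero multiple of $2\pi i$. The exponential then has a holomorphic inverse $g$ near the spectrum, and $X=g(e^X)$.

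If $e^Y=e^X$, then $Y$ commutes with $e^X$ and hence with $X$, so $e^{Y-X}=I$. The converse is immediate.

Now let $X$ be cyclic, and let $\Delta$ be periodic and commute with $X$. Then $\Delta$ is a diagonalizable polynomial in $X$, so it acts on each generalized eigenspace as a scalar $ik_\lambda$ with $k_\lambda\in\mathbb Z$. Since $\Delta$ is real, $k_{\bar\lambda}=-k_\lambda$. ∎

**Lemma S2.** *The aliases of a regular instance in $\Theta_{\rm all}$ are given by $s'=s^*$, $C'=0$ and $A'_u=A_u+(2\pi/r)\Delta_u$, where $u\mapsto\Delta_u$ is any nonzero affine map such that $\Delta_u$ is periodic and commutes with $A_u$ for every $u\in\mathcal U$.*

**Proof.** Under (2), $\hat A_u(\theta')$ commutes with $\operatorname{diag}(e^{rA_u},1)$. Since $1$ is not an eigenvalue of $e^{rA_u}$, we get $C'u=0$ for $u\in\mathcal U$. By (A2), $C'=0$. Now apply Lemma S1 to each $rA_u$. ∎

**Lemma S3.** *Fix $\theta^*$ and a design satisfying (A1).*

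*(a) If $e^{r\hat A_u}$ has distinct eigenvalues, every block of condition $u$ has full rank for almost every $s^*$.*

*(b) Suppose that $r$ and $\theta^*$ are computable. If some $s^*$ makes the design exciting and (A4) true, then a rational $s^*$ with these properties can be computed.*

**Proof.** (a) A block starting at $z$ has full rank exactly when no left eigenvector of $e^{r\hat A_u}$ annihilates $(z,1)$. This excludes finitely many proper affine subspaces, and $z$ is an invertible affine function of $s^*$.

(b) The properties say that a product of Gram determinants is nonzero. This product is a nonzero polynomial in $s^*$ with computable coefficients. Evaluate it at all rational points in parallel, with increasing precision, until one value is certified nonzero. ∎

Part (a) applies whenever $rA_u$ is rational and has distinct nonzero eigenvalues.

**Lemma S4.** *From $P\in\mathbb Z[\xi_1,\dots,\xi_l]$ one can compute a system $\mathcal L(\kappa,x,y)=0$ of homogeneous linear equations with integer coefficients, where $x=(x_1,\dots,x_N)$ and $y=(y_1,\dots,y_N)$, such that for $\mathbb F\in\{\mathbb Z,\mathbb Q\}$ and $t\in\mathbb F$ the following are equivalent.*

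1. *$P$ has a zero in $\mathbb F^l$ with $\xi_1=t$.*
2. *The system has a solution over $\mathbb F$ with $\kappa=1$, $x_1-x_2=t$, and $y_j=x_j^2$ for all $j$.*
3. *It has such a solution with all $x_j\ge1$.*

**Proof.** Naming the intermediate values in the evaluation of $P$ turns $P=0$ into linear equations and equations $ab=c$. Replace each of the latter by $e=a+b$ and $2c=e^2-a^2-b^2$. All equations are now linear in the unknowns and their squares.

Replace each unknown $v$ by three unknowns with $x'''=x'+x''$, substituting

$$
v=x'-x'',\qquad v^2=2(x')^2+2(x'')^2-(x''')^2 .
$$

Number them so that $\xi_1=x_1-x_2$. Adding a large integer to both $x'$ and $x''$ preserves $v$ and makes all three at least $1$. Finally, write $y_j$ for $x_j^2$ and multiply constant terms by $\kappa$. ∎

Both constructions use the matrices

$$
T(a,b,c)=\begin{pmatrix}b&-a\\c&-b\end{pmatrix},\qquad J(b)=T(1+b^2,b,1).
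$$

We have $T(a,b,c)^2=-(ac-b^2)I$, so $J(b)^2=-I$, and

$$
T(a,b,c)\text{ is periodic}\iff T(a,b,c)=0\ \text{ or }\ ac-b^2\in\{1,4,9,\dots\}. \tag{3}
$$

The diagonal entries of $(2\pi k/r)J(r/20)$ are $\pm\pi k/10$. For $k\in\mathbb Z$ and $|e|\le1/10$,

$$
-\tfrac12\pm(e+\pi k/10)\text{ are both negative}\iff |k|\le1. \tag{4}
$$

## B Detailed Proofs

### B.1 Proof of Proposition 2

(a) If the samples agree, then by (1) the two transition matrices for each $u\in\mathcal U$ agree on a spanning set, so they are equal. Inverting the first transition gives $s'=s^*$. The converse follows from (1).

(b) Sufficiency is clear. For necessity, put $D=2d+17$. Up to time $t_D$, the means are those of an experiment that stays at rest forever. For that experiment, let $f_j$, $j\ge0$, be one coordinate of the difference between the two means. Since $h(t_j)$ is $e^{-rj}$ times a polynomial of degree $15$ in $j$, we have $\sum_jf_j\zeta^j=p(\zeta)/q(\zeta)$, where

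$$
q(\zeta)=(1-\zeta)(1-e^{-r}\zeta)^{16}\det(I-\zeta e^{rA})\det(I-\zeta e^{rA'}),\qquad \deg p<\deg q=D.
$$

Comparing coefficients of $\zeta^D$ gives $\sum_{l=0}^Dq_lf_{D-l}=0$. By hypothesis $f_1=\dots=f_D=0$, so $f_0=0$. As $h(0)=0$, this proves $\beta'=\beta^*$.

Next, $h(r)\ne0$, because $r^{10}=15!/20$ has no rational solution: the prime $13$ divides the right side exactly once. Inverting the triangular convolution, as in [13], shows that $z(t_0),\dots,z(t_{n-1})$ agree. By the Cayley–Hamilton theorem, the last transition is not needed for the spanning property. The argument of (a) now applies. ∎

### B.2 Proof of Theorem 3

**Step (i): necessity.** Suppose that $v\in\mathcal U$ is outside the affine hull of the other conditions. Choose an affine function $\phi$ with $\phi(v)=1$ that vanishes on $\mathcal U\setminus\{v\}$. If $A_v$ has an eigenvalue $\lambda$ with $\operatorname{Im}\lambda>0$, put

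$$
\hat A'_u=\hat A_u+(2\pi k/r)\,\phi(u)J_\lambda(\hat A_v),\qquad k\in\mathbb Z\setminus\{0\}.
$$

For $u\in\mathcal U$ these matrices give the original transition matrices, and their last rows vanish. They come from a parameter $\theta'$ provided that their last column is linear in $u$.

If $v\ne0$, this holds because $\phi(0)=0$, and moreover $A'=A$. If $v=0$, it holds because $J_\lambda(\hat A_0)$ has zero last column. In that case, $k=1$ preserves the negative diagonal for every $A$ near $\operatorname{diag}(-\frac12I_2+J(0),-I_{d-2})$. In both cases a nonempty open set of parameters is not identifiable.

**Step (ii): sufficiency.** For almost every $\theta^*$, all the $e^{r\hat A_u}$ have distinct eigenvalues. By Lemma S3(a), the design is then exciting for almost every $s^*$. By Proposition 2 and Lemma S1, any alias has $A'_u=A_u+(2\pi/r)F_u(A_u)$, where

$$
F_u(X)=\sum_\lambda k_{u,\lambda}J_\lambda(X),\qquad k_{u,\lambda}\in\mathbb Z.
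$$

If all the integers vanish, then $r(\hat A'_u-\hat A_u)/2\pi$ is nilpotent and periodic, hence zero, and (A2) gives $\theta'=\theta^*$. So $F_v\ne0$ for some $v$. Write $v=\sum_{u\ne v}c_uu$ with $\sum_{u\neq v} c_u=1$. Since $A'_u-A_u$ is affine in $u$,

$$
F_v(A_v)=\sum_{u\ne v}c_uF_u(A_u). \tag{5}
$$

Cover the set of $(A,B_1,\dots,B_m)$ for which all $A_u$ have distinct eigenvalues by countably many open balls contained in it. On each ball the eigenvalues can be labeled analytically. It suffices to show that, for a fixed ball and fixed integers with $F_v\ne0$, equation (5) holds only on a null set. Otherwise, by analyticity, it holds on the whole ball.

We use a differentiation argument familiar for ridge functions [21]. For each $u\ne v$, choose an affine function $\phi_u$ with $\phi_u(u)=0$ and $\phi_u(v)=1$, and an arbitrary matrix $Y_u$. Differentiate (5) in the parameter direction that moves each $A_w$ by $\phi_u(w)Y_u$. This removes the term indexed by $u$. After doing so for every $u\ne v$, we find that all derivatives of $F_v$ of order $|\mathcal U|-1$ vanish.

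Thus $F_v$ is a polynomial on an open set of matrices. It satisfies $F_v(cX)=F_v(X)$ for $c$ near $1$, so it is constant. This constant commutes with every $X$ in an open set, so it is scalar. It is also traceless, so $F_v=0$, a contradiction. ∎

### B.3 Proof of Proposition 4

The design is exciting, and every $\hat A_u$ with $u\in\mathcal U$ is cyclic. Let $\Lambda$ be the lattice of integer tuples $k=(k_{u,\lambda})$ for which some $\theta(k)\in\Theta_{\rm all}$ satisfies

$$
\hat A_u(\theta(k))=\sum_\lambda k_{u,\lambda}J_\lambda(\hat A_u(\theta^*))\quad\text{for all }u\in\mathcal U.
$$

By (A2), $\theta(k)$ is unique, and it is an injective linear function of $k$. By Proposition 2 and Lemma S1, the aliases are $\theta^*+(2\pi/r)\theta(k)$ with $0\ne k\in\Lambda$.

The lattice is defined by linear equations with algebraic coefficients. Expanding them in a rational basis of a number field lets us compute a basis of $\Lambda$. Identifiability in $\Theta_{\rm all}$ means $\Lambda=\{0\}$.

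For $\Theta_-$, let $g(k)$ be the diagonal of the $A$-component of $\theta(k)$. We must decide whether some nonzero $k\in\Lambda$ satisfies

$$
\operatorname{diag}(A)+(2\pi/r)g(k)<0. \tag{6}
$$

If $g$ has a nontrivial kernel on the real span of $\Lambda$, Minkowski's convex body theorem gives nonzero lattice points with $g(k)$ arbitrarily small, and these satisfy (6).

Otherwise $g$ is injective on that span. Its coordinates sum to zero, because by (A2) the $A$-component is an affine combination of traceless matrices. Hence (6) gives a computable bound on $g(k)$, and so on $k$. Each of the finitely many remaining inequalities can be decided numerically, since equality is excluded by the transcendence of $\pi$. ∎

### B.4 Proof of Theorem 5

By the Davis–Putnam–Robinson–Matiyasevich theorem [18], there is an integer polynomial $P$ such that a natural number $t$ lies in $K$ exactly when $P$ has an integer zero with $\xi_1=t$. Let $\mathcal L$ be given by Lemma S4.

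A *register system* consists of integer unknowns $k_0,\dots,k_R$, rational $2\times2$ matrices $J_0,\dots,J_R$ with $J_j^2=-I$ and $J_0=J(r/20)$, and a list of *tests*. Each test is a nonempty set $S\subseteq\{0,\dots,R\}$ of one of two kinds.

- A *zero test* requires $\sum_{j\in S}k_jJ_j=0$.
- A *period test* requires $\sum_{j\in S}k_jJ_j$ to be periodic.

**Step (i): realizing a register system.** We construct a regular instance whose aliases in $\Theta_-$ correspond to the nonzero solutions with $|k_0|\le1$.

Use a master stimulus $\star$, stimuli $1,\dots,R$, and a stimulus $o_S$ for each test. Identify a condition with its set of active stimuli. Let $H=\operatorname{diag}(1,-1)$, and choose a rational $\delta>0$ with $\delta\sum_j\|J_j\|<1$. Put $W_S=\delta\sum_{j\in S}J_j$. Let $\chi_S=1$ for a zero test and $\chi_S=0$ for a period test. Define $C=0$ and

$$
\begin{aligned}
A&=-\tfrac12I+\varepsilon\delta J_0, & B_\star&=\varepsilon(H-\delta J_0),\\
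B_j&=\varepsilon(\delta J_j-H), & B_{o_S}&=\varepsilon\{(\#S-1+\chi_S)H-W_S\},
\end{aligned}
$$

with $\varepsilon>0$ rational and small enough for the bound involving $\eta$.

Let $u_S$ consist of $o_S$, the stimuli in $S\setminus\{0\}$, and also $\star$ if $0\notin S$. We present the following conditions.

| Condition $u$ | $(A_u+\frac12I)/\varepsilon$ | Periodic matrices commuting with $A_u$ |
|---|---|---|
| rest | $\delta J_0$ | $k_0J_0$, $k_0\in\mathbb Z$ |
| $\{\star\}$ | $H$ | $0$ |
| $\{\star,j\}$ | $\delta J_j$ | $k_jJ_j$, $k_j\in\mathbb Z$ |
| $\{\star,o_S\}$ | $(\#S+\chi_S)H-W_S$ | $0$ |
| $u_S$, zero test | $H$ | $0$ |
| $u_S$, period test | $0$ | all |

The matrix in the fourth row is traceless. Its determinant is negative because $\|W_S\|<1$, so its eigenvalues are real and distinct. The last column now follows from Lemma S1.

The first four rows list $m+1$ affinely independent conditions. The design presents each once, starting with rest, and these blocks form $\mathcal B^*$. For each test it then presents $u_S$, rest, and $u_S$ again. All blocks have length $21$. The design depends only on $R$ and the list of tests.

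For almost every $s^*$, Lemma S3(a) gives full rank in every block other than the period tests. In a period test, the state is multiplied by $e^{-r/2}$ at each scan. A block starting at $z$ therefore contributes $(z,0)$ and $(0,1)$ to the span. The intervening rest block has nonreal eigenvalues, since its rotation angle $21r\varepsilon\delta$ is a nonzero rational. The two starting states are thus independent when $s^*\ne0$. Lemma S3(b) supplies a rational $s^*$ that makes the instance regular.

Now apply Lemma S2. The first four rows determine the affine map $\Delta_u$ from $k_0,\dots,k_R$, and they give $\Delta_{u_S}=\sum_{j\in S}k_jJ_j$. The last two rows impose exactly the tests. By (4), the alias lies in $\Theta_-$ exactly when $|k_0|\le1$.

**Step (ii): linear forms.** Given a register, add another with the same matrix and apply a zero test to the pair. The new register holds the negative of the old value. Repeating this gives any number of copies of either sign, so a test may use any integer combination of existing terms $k_jJ_j$.

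For each integer variable $v$, introduce four registers with matrices $J(0),J(1),J(2),J(3)$ and apply a zero test to them. Its solutions are exactly $v\cdot(1,-3,3,-1)$ with $v\in\mathbb Z$. Hence $3vJ(0)$, $3vJ(1)$ and $3vJ(2)$ are available. Also,

$$
\begin{aligned}
T(2,0,0)&=J(0)-2J(1)+J(2),\\
T(0,2,0)&=2J(1)-2J(0)-T(2,0,0),\\
T(0,0,2)&=2J(0)-T(2,0,0).
\end{aligned}
$$

We may therefore use $6T(\ell_1,\ell_2,\ell_3)$ in a test, for any integer linear forms $\ell_1,\ell_2,\ell_3$ in the variables. By (3), the factor $6$ does not affect periodicity of an integer matrix.

Take variables $\kappa,x,y,w$ and impose $\mathcal L(\kappa,x,y)=0$ by zero tests. If $g$ is a positive integer clearing the denominators of $J_0$, the zero test $6gk_0J_0-6\kappa gJ_0=0$ imposes $k_0=\kappa$. Add a register $k_*$ with matrix $J(t)$ and the zero test

$$
6k_*J(t)-6T(w,x_1-x_2,\kappa)=0 .
$$

This imposes $k_*=\kappa$, $x_1-x_2=t\kappa$ and $w=(1+t^2)\kappa$. Only register matrices depend on $t$, so the design does not. Every register is an integer linear function of $(\kappa,x,y)$.

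**Step (iii): squaring.** For each $j$, apply period tests to

$$
T(y_j,0,\kappa),\qquad T(y_j+2x_j+\kappa,0,\kappa),\qquad T(y_j+\kappa,x_j,\kappa). \tag{7}
$$

Recovering squaring from consecutive squares is an old device [22]. The third test supplies the inequality that makes it work here.

If $\kappa=0$, the first two matrices have determinant zero. By (3) they vanish, so $x_j=y_j=0$. All registers are then zero.

Let $\kappa=1$. The tests give $y_j=a^2$ and $y_j+2x_j+1=b^2$ with positive integers $a,b$. They also give $y_j+1-x_j^2\ge1$, so $a\ge|x_j|$. If $a>|x_j|$, then $(a-1)^2<b^2<(a+1)^2$. This forces $b=a$ and $2x_j+1=0$, which is impossible. Hence $y_j=x_j^2$. Conversely, if $y_j=x_j^2$ and $x_j\ge1$, the determinants in (7) are $x_j^2$, $(x_j+1)^2$ and $1$, so all three tests pass.

The case $\kappa=-1$ reduces to $\kappa=1$ by negating every register. By Lemma S4, an alias exists in $\Theta_-$ exactly when $t\in K$. This proves (a).

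**Step (iv): part (b).** Add a period test with register sum $6T(\kappa,\kappa,0)$. Then add two stimuli with matrices $(12\pi/r)T(1,0,0)$ and $(12\pi/r)T(0,0,1)$, and switch both on in the condition of this test.

Also present each new stimulus together with $\star$ alone, and put these two blocks in $\mathcal B^*$. Their matrices $A_u$ are triangular with distinct negative eigenvalues. By Lemma S1, an alias cannot change the two new $B$-matrices.

In the new test, $A_u=-\frac12I+(2\pi/r)\,6J(0)$, so $e^{rA_u}=e^{-r/2}I$ as before. The arguments for excitation and for $C'=0$ are unchanged. An alias preserves this transition matrix exactly when $6T(1+\kappa,\kappa,1)$ is periodic. By (3), this means that $1+\kappa-\kappa^2$ is a positive square, that is, $\kappa\in\{0,1\}$. This restriction replaces (4) in the argument above. ∎

### B.5 Proof of Theorem 6

With two stimuli, only one condition is left for testing, so all the equations must be placed in one large matrix.

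**Step (i): three matrices with a simple sum.** The state space is a real direct sum of *nodes*. Two nodes, the *grounds*, are copies of $\mathbb R$ and have labels $\lambda=0$ and $\lambda=1$. The others are copies of $\mathbb C$, numbered $a=1,2,\dots$, with labels $\lambda_a=ia$.

Nodes are grouped into *cells*. A cell is either a single node or an ordered triple of complex nodes. Some single complex nodes are *sinks*, and all other cells are *sources*. Give the cells $E$ distinct numbers $\tau_E\in3\mathbb Z$.

On a single node $a$, put $G_1^E=G_2^E=\lambda_a$. On a triple, let $G_1^E$ be the diagonal matrix of its labels and put

$$
G_2^E=Q^{-1}G_1^EQ,\qquad Q=\begin{pmatrix}1&1&1\\0&1&2\\0&0&1\end{pmatrix}.
$$

In all cases put $G_3^E=\tau_EI-G_1^E-G_2^E$. These matrices are upper triangular. Let $G_j=\bigoplus_EG_j^E$, regarded as a real operator.

An *edge* joins a node $a$ of a source cell $E$ to a sink $c$. It has a type $(n_1,n_2)\in\{(1,0),(0,1),(1,1)\}$, where $(1,1)$ is allowed only if $E$ is a single node. At most one edge joins a given source cell to a given sink. We require every node to be connected to a ground by edges.

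For $j=1,2$, let $e_{j,a}$ be the left eigenvector of $G_j^E$ for $\lambda_a$ whose first nonzero entry is a $1$ in position $a$. For each edge define the row vectors

$$
N_1=n_1e_{1,a},\qquad N_2=n_2e_{2,a},\qquad N_3=-(\lambda_a-\lambda_c)(N_1+N_2)(G_3^E-G_3^cI)^{-1}.
$$

The inverse exists because the diagonal entries of $G_3^E-G_3^cI$ are nonreal. Regard each $N_j$ as a real-linear map from $E$ to $c$, and let $\mathcal N_j$ be the sum of these maps over all edges. Then $\mathcal N_j^2=0$. Put

$$
M_j=(I+\mathcal N_j)\,G_j\,(I-\mathcal N_j),\qquad j=1,2,3.
$$

The block of $M_j$ from $E$ to $c$ is $N_j(G_j^E-G_j^cI)$. These three blocks sum to zero by the definition of $N_3$. Hence

$$
M_1+M_2+M_3=\bigoplus_E\tau_EI. \tag{8}
$$

As real operators, $M_1$ and $M_2$ have eigenvalues $0$, $1$ and $\pm ia$. The operator $M_3$ has eigenvalues $\tau_E\pm2ia$ and two real eigenvalues that differ modulo $3$. Thus each $M_j$ has distinct eigenvalues.

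**Step (ii): the edge equations.** By Lemma S1, the periodic operators that commute with $M_j$ are

$$
D_j=(I+\mathcal N_j)\,K_j\,(I-\mathcal N_j).
$$

Here $K_j$ acts as $ik_{j,a}$, with $k_{j,a}\in\mathbb Z$, on the complex eigenline of $G_j$ belonging to node $a$. It vanishes on the grounds, where we set $k_{j,a}=0$. Each $K_j^E$ is upper triangular with diagonal entries $ik_{j,a}$.

The sum $D=D_1+D_2+D_3$ commutes with (8) exactly when, for every edge,

$$
\sum_{j=1}^3N_j(K_j^E-ik_{j,c}I)=0. \tag{9}
$$

All three $N_j$ vanish before position $a$. Entry $a$ of (9) therefore gives

$$
\sum_{j=1}^3n_j(k_{j,a}-k_{j,c})=0,\qquad n_3=-\frac{(n_1+n_2)(\lambda_a-\lambda_c)}{\tau_E-\tau_c-2(\lambda_a-\lambda_c)} .
$$

The number $n_3$ is nonreal, because $\lambda_a-\lambda_c$ is nonreal and $\tau_E-\tau_c$ is real and nonzero. Taking imaginary parts gives $k_{3,a}=k_{3,c}$. Since every node is connected to a ground, $K_3=0$.

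Call $(p_a,q_a)=(k_{1,a},k_{2,a})$ the *position* of node $a$. What remains of entry $a$ is

$$
n_1p_a+n_2q_a=n_1p_c+n_2q_c. \tag{10}
$$

Conversely, $K_3=0$ and (10) imply all of (9). Indeed, for $j=1,2$ the $j$th term of (9) is $in_j(k_{j,a}-k_{j,c})e_{j,a}$, and $e_{1,a}=e_{2,a}$ for an edge of type $(1,1)$.

When these equations hold, $D$ is block diagonal over the cells. It is automatically periodic on single nodes. On a triple with positions

$$
(-\alpha_1,\alpha_1),\qquad(\alpha_2,0),\qquad(-\alpha_3,\alpha_3),
$$

it equals

$$
i\{\operatorname{diag}(-\alpha_1,\alpha_2,-\alpha_3)+Q^{-1}\operatorname{diag}(\alpha_1,0,\alpha_3)Q\}
=i\begin{pmatrix}0&\alpha_1&\alpha_1+\alpha_3\\0&\alpha_2&-2\alpha_3\\0&0&0\end{pmatrix}.
$$

This matrix is periodic exactly when it is diagonalizable. For $\alpha_2=0$, that means it vanishes. For $\alpha_2\ne0$, it means that the rank is one, or $\alpha_2(\alpha_1+\alpha_3)+2\alpha_1\alpha_3=0$. If we take

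$$
\alpha_1=\kappa-x_j,\qquad\alpha_2=2x_j,\qquad\alpha_3=y_j-x_j, \tag{11}
$$

the last expression equals $2(\kappa y_j-x_j^2)$. Periodicity on the triple is then equivalent to

$$
\big(x_j\ne0\text{ and }\kappa y_j=x_j^2\big)\quad\text{or}\quad\kappa=x_j=y_j=0. \tag{12}
$$

**Step (iii): choosing the edges.** Let $\ell$ be one of the forms $p$, $q$, $p+q$. Let $a,b$ be source nodes in different cells, neither being the second ground. If $\ell=p+q$, suppose that both cells are single nodes.

To impose $\ell(a)=\ell(b)$, add a sink. Join it to $a$ and $b$ by edges of the type corresponding to $\ell$, and to the second ground by an edge of another type. Any two of the three forms give integer coordinates on $\mathbb Z^2$. So (10) imposes exactly the desired equality, and it determines the sink's position as an integer linear function of $\ell(a)$.

Such equalities express every homogeneous integer linear system, as follows.

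- Comparison with the first ground sets a coordinate to zero.
- For each integer variable $v$, take single source nodes $v^+$ and $v^-$. Impose $q(v^+)=0$, $p(v^-)=0$, and equality of $p+q$. Their positions are then $(v,0)$ and $(0,v)$.
- Comparison with $v^+$ or $v^-$ sets a coordinate of another source node equal to $v$.
- To impose $v+v'=v''$, place a new single source node at $(v,v')$ and equate its $p+q$ with that of $(v'')^+$.

The auxiliary variables needed to break linear forms into additions are integer linear functions of the original variables.

Apply this to the system $\mathcal L$ of Lemma S4, and for each $j$ add a triple with positions prescribed by (11). Every complex source node occurs in an equality, so every node is connected to a ground. We conclude that the choices of $(D_1,D_2,D_3)$ whose sum is periodic and commutes with (8) correspond linearly and bijectively to the integer solutions of $\mathcal L(\kappa,x,y)=0$ that satisfy (12) for all $j$.

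**Step (iv): the instance.** Use the basis $(1,i)$ on every complex node except $\kappa^+$. There use $(1,\,i-r/20)$, in which multiplication by $i$ has matrix $J(r/20)$. All the $M_j$ are now rational matrices. For a sufficiently small rational $\varepsilon>0$, set $C=0$ and

$$
A_{00}=-\tfrac12I+\varepsilon M_1,\qquad A_{10}=-\tfrac12I-\varepsilon M_2,\qquad A_{01}=-\tfrac12I-\varepsilon M_3 .
$$

These determine $A,B_1,B_2$, and they give $A_{11}=-\frac12I-\varepsilon(M_1+M_2+M_3)$.

Present the sequence $00,10,01,11$ six times, in blocks of length $L=2d+17$. Let $\mathcal B^*$ be the first three blocks. By Lemma S3(a), they have full rank for almost every $s^*$.

It remains to excite condition $11$. Its transition matrix acts on the cells by distinct scalars, all different from $1$. A block starting at $z$ therefore contributes $(0,1)$ and every $(\Pi_Ez,0)$ to the span, where $\Pi_E$ is the projection onto cell $E$.

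The six starting states are $w,Fw,\dots,F^5w$, where $w$ is an invertible linear function of $s^*$ and $F$ is the transition matrix of one cycle. The matrix $F$ is block triangular over the cells. Its diagonal block $F_E$ is triangular, with diagonal entries

$$
\exp\{Lr(-2+2\varepsilon(\lambda_a-\tau_E))\},\qquad a\in E.
$$

Since $Lr\varepsilon$ is rational, $F_E$ has distinct eigenvalues as a real operator. It is therefore cyclic, and its real dimension is at most six. For $w\in E$ we have $\Pi_EF^jw=F_E^jw$. Thus the six projections span $E$ for some $w$, and hence for almost every $w$. Lemma S3(b) now provides a rational $s^*$ that makes the instance regular.

**Step (v): its aliases.** In Lemma S2, write $\Delta_{00}=D_1$, $\Delta_{10}=-D_2$ and $\Delta_{01}=-D_3$. Then $\Delta_{11}=-D$. By Step (iii), the aliases in $\Theta_{\rm all}$ correspond to the nonzero integer solutions of $\mathcal L=0$ and (12).

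If $\kappa=0$, then (12) forces $x=y=0$. If $\kappa\ne0$, dividing by $\kappa$ and applying Lemma S4 gives a rational zero of $P$. Conversely, a rational zero of $P$ gives a rational solution with $\kappa=1$ and all $x_j\ge1$, and clearing denominators gives an alias. This proves (b).

The diagonal of $D_1$ vanishes outside the node $\kappa^+$, where its diagonal block is $\kappa J(r/20)$. By (4), an alias lies in $\Theta_-$ exactly when $\kappa=\pm1$. Lemma S4 with $\mathbb F=\mathbb Z$ now proves (a).

**Step (vi): the converse.** Take any instance with an exciting design. By Proposition 2 and Lemma S1, it has an alias in $\Theta_{\rm all}$ exactly when there is a real $\theta\ne0$ such that, for every $u\in\mathcal U$, the matrix $\hat A_u(\theta)$ is periodic and commutes with $\hat A_u(\theta^*)$.

Periodicity means real similarity to $\bigoplus_jk_{u,j}J(0)$ with integers $k_{u,j}$, bordered by a zero row and column if $d+1$ is odd. Let $\Sigma$ be the set of *real* tuples $(k_{u,j})$ for which some $\theta\ne0$ satisfies these commutation and similarity conditions. This set is closed under positive scaling, so it contains an integer point exactly when it contains a rational point.

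The set $\Sigma$ has a first-order definition over the reals with rational coefficients. Tarski's quantifier elimination [23] computes a description of it by unions and intersections of conditions $f=0$ and $f>0$, with integer polynomials $f$. Over $\mathbb Q$, the four-square theorem shows that $f>0$ is equivalent to solvability of $f\cdot(w_1^2+\dots+w_4^2)=1$. Products and sums of squares then combine all the conditions into one polynomial equation. ∎

### B.6 Proof of Corollary 7

If a sound algorithm certified all but finitely many of the identifiable instances, then $\mathbb N\setminus K$ would be recursively enumerable, and $K$ would be recursive.

For the second claim, an alias with register values $k_j$ has eigenvalues $-\frac12\pm i(\varepsilon\delta+2\pi k_j/r)$ under the condition belonging to register $j$. A computable $f$ would therefore give a computable bound on all the registers. A finite search, using (3) to check the tests, would then decide $K$. ∎
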